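# Resonant noise levels and exact minimax rates in two-level density deconvolution with unknown error density

Claude

*Autonomous unpublished manuscript*

**Abstract:** A centred density with $\beta$ derivatives and Gaussian tails is to be estimated from a sample of $X+\varepsilon$ and a sample of $X+\sigma(\varepsilon_1+\dots+\varepsilon_m)$. The error density is unknown, and its Fourier transform is only required to be Lipschitz at the origin. For $\sigma\le 1/m$, Meister, Stadtmüller and Wagner attained the rate $(\log\log n/\log n)^\beta$. We determine the minimax rate for every fixed $m$ and $\sigma\in(0,1)$, provided that the constants defining the density classes are generous enough. It is the rate above unless $m\sigma^k=1$ for an integer $k\ge2$. At such a resonance the exponent drops from $\beta$ to $(1-2/k)\min\{\beta,k\}$, although the density remains identifiable for $k\ge3$. If the Fourier transform of the error has a polynomial lower bound of order $\alpha\ge2$, we also find the exact rates at the resonances, and these depend on the parity of $k$. The results hold for general sums of errors with positive weights. They rest on a two-sample version of the theorem of Marcinkiewicz, which we prove with the sharp order.

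**AMS subject classifications:** Primary 62G07; secondary 60E10, 62C20.

**Keywords and phrases:** Cumulants, Marcinkiewicz theorem, measurement errors, minimax lower bounds, statistical inverse problems.

## 1. Introduction, model and applications

Optimal rates for recovering a density from data with additive noise of known distribution were found by Carroll and Hall (1988) and Fan (1991). If the noise distribution is unknown, other information has to take its place. This may be a sample of pure errors (Neumann (1997), Johannes (2009)), replicated measurements (Delaigle et al. (2008), Capitao-Miniconi et al. (2024)), aggregates of different sizes (Linton and Whang (2002)), or dependence between the coordinates of a multivariate signal (Gassiat et al. (2022)).

Meister, Stadtmüller and Wagner (2010), cited below as MSW, showed that two noise levels suffice. They observe $n$ copies each of $X+\varepsilon$ and $X+\sigma(\varepsilon_1+\dots+\varepsilon_m)$, where $\sigma<1$ and $\sigma\le1/m$. Their estimator has mean integrated squared error $O((\log\log n/\log n)^\beta)$, and for $m=1$ they prove a lower bound of order $(\log n)^{-\beta}$. The condition $\sigma\le 1/m$ serves to control a telescopic product, a device also used by Belomestny (2003). One may therefore suspect that their rate holds whenever the density is identifiable. We show that this is false, and we find all the exceptions together with their exact rates.

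It costs no extra effort to admit general weights. Our data are

$$Y_j=X_j+\sum_{l=1}^{\tilde m}a_l\varepsilon_{j,l},\qquad Y_j'=X_j'+\sum_{l=1}^{m}b_l\varepsilon'_{j,l},\qquad j=1,\dots,n. \tag{1.1}$$

The variables on the right are independent. The $X_j,X_j'$ have the density $f_X$, and the errors have the unknown density $f_\varepsilon$. The weights $a_l,b_l\in(0,1]$ are fixed and known, and the list $(b_l)$ is not a permutation of $(a_l)$. Put

$$\lambda_k=\sum_l a_l^k-\sum_l b_l^k,\qquad \mathcal K=\{k\in\mathbb N:\ k\ge2,\ \lambda_k=0\}.$$

We call the elements of $\mathcal K$ *resonances*. In the model of MSW, $k$ is a resonance exactly when $m\sigma^k=1$. For instance, compare one measurement with the mean of eight measurements from an instrument whose errors are four times as large. Then $m=8$, $\sigma=1/2$ and $\mathcal K=\{3\}$. Resonances also occur for weighted means from a single instrument: the weights $(1,5,5)/11$ and $(2,3,6)/11$ give $\lambda_3=0$.

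At a resonance, the $k$th cumulant of the error enters both samples with the same coefficient. Comparing the samples therefore cannot separate it from the $k$th cumulant of $X$. For $k\ge3$ it is still determined, because one cannot change this cumulant alone and obtain another distribution with Gaussian tails. This source of identification is unstable, and its instability determines the minimax rate.

Several earlier ideas enter our arguments.

- Zeros of differences of power sums govern Linnik's theory of identically distributed linear forms; see Kagan et al. (1973).
- Marcinkiewicz (1939) proved that a cumulant generating function cannot be a polynomial of degree above two. Chen et al. (2019) gave a finitary version for bounded variables, using zeros of entire functions and the three-circle theorem. Eremenko and Fryntov (2021) bounded the cumulants of a distribution whose characteristic function has no zeros in a wide strip. These results concern one distribution. We need to compare two, whose characteristic functions may have many zeros, and we need examples which attain the bound.
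- Analytic continuation from a neighbourhood of the origin was used in deconvolution by Meister (2007) and Gassiat et al. (2022).
- The case $k=2$ is related to normal errors of unknown variance, where a polynomial lower bound on a Fourier transform restores identifiability (Butucea and Matias (2005), Meister (2006)).

We know of no earlier rates for (1.1) at a resonance.

Section 2 introduces the density classes and the estimator. The results are stated in Section 3, illustrated in Section 4 and proved in Section 5.

## 2. Methodology

We use the classes of MSW and write $f^{ft}(t)=\int e^{itx}f(x)dx$. Let $\beta\ge1$ be an integer and $C_1,C_2>0$. The class $\mathcal F$ consists of the $\beta$ times continuously differentiable densities $f$ with

$$\int xf(x)dx=0,\qquad |f^{(j)}(x)|\le C_1e^{-C_2x^2}\quad(x\in\mathbb R,\ j=0,\dots,\beta).$$

The class $\mathcal G$ consists of the densities $g$ with $|g^{ft}(t)-1|\le T_1|t|$ for $|t|\le T_0$. Its ordinary smooth subclass $\mathcal G'$ is defined by the further condition

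$$|g^{ft}(t)|\ge C_0(1+|t|^\alpha)^{-1},\qquad t\in\mathbb R,$$

where $C_0>0$ and $\alpha>1/2$. We also consider the supersmooth targets

$$\mathcal F^*=\{f\in\mathcal F:\ |f^{ft}(t)|\le e^{-C_3t^2}\text{ for all }t\in\mathbb R\},\qquad C_3>0.$$

All classes are assumed to be nonempty.

For a function $u$ put $u_a(t)=\prod_lu(a_lt)$, $u_b(t)=\prod_lu(b_lt)$ and $u_{ab}=(u_a)_b=(u_b)_a$. With $\varphi=f_X^{ft}$ and $\psi=f_\varepsilon^{ft}$, the characteristic functions of $Y_j$ and $Y_j'$ are

$$\Psi=\varphi\psi_a,\qquad\tilde\Psi=\varphi\psi_b.$$

Consider two parameter pairs, indexed by $d=0,1$, with targets $f_0,f_1\in\mathcal F$. The errors can be eliminated by means of the entire function

$$G=(\varphi_1)_a(\varphi_0)_b-(\varphi_0)_a(\varphi_1)_b,$$

which satisfies

$$G\cdot(\psi_0\psi_1)_{ab}=(\tilde\Psi_1)_a(\Psi_0)_b-(\tilde\Psi_0)_a(\Psi_1)_b. \tag{2.1}$$

Near the origin we expand

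$$h(z):=\log\frac{\varphi_1(z)}{\varphi_0(z)}=\sum_{k\ge2}c_k(iz)^k. \tag{2.2}$$

The real number $k!c_k$ is the difference of the $k$th cumulants. If both pairs generate the same data distribution, then $G=0$, which means that $\lambda_kc_k=0$ for all $k$. This leaves the resonant coefficients free. Accordingly we define

$$P(z)=\sum_{k\in\mathcal K}c_k(iz)^k,\qquad F=\varphi_1-e^P\varphi_0. \tag{2.3}$$

The polynomial $P$ is controlled only through membership in the density classes. We therefore use a minimum distance estimator which enforces these constraints, in the spirit of Neumann (2007). Let $\Theta$ be one of $\mathcal F\times\mathcal G$, $\mathcal F\times\mathcal G'$ and $\mathcal F^*\times\mathcal G'$. For $(f,g)\in\Theta$, let $D_n(f,g)$ be the distance in $L_2([-\log n,\log n])^2$ between the corresponding pair $(\Psi,\tilde\Psi)$ and the pair of empirical characteristic functions.

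Fix a sequence in $\Theta$ whose image is dense in the image of $\Theta$ in that separable space. Let $(\hat f_X,\hat f_\varepsilon)$ be its first member with

$$D_n(\hat f_X,\hat f_\varepsilon)\le\inf_\Theta D_n+n^{-1/4}. \tag{2.4}$$

This estimator is measurable. Its purpose is to show that our lower bounds are attained, and we make no claim about its computation.

## 3. Asymptotic properties

Write $\beta_k=\min\{\beta,k\}$. The rate for the error class $\mathcal G$ is

$$r_n=\begin{cases}(\log\log n/\log n)^{\beta},&\mathcal K=\emptyset,\\[2pt] (\log\log n/\log n)^{(1-2/k)\beta_k},&\mathcal K\neq\emptyset,\ k=\min\mathcal K.\end{cases}$$

For the class $\mathcal G'$ we put

$$r'_{n,k}=\begin{cases}(\log n)^{-(1-2/k)\beta_k},&k\text{ odd},\\[2pt] \big((\log\log n)^{2/k}/\log n\big)^{\beta_k},&k\text{ even}.\end{cases}$$

Let $r_n'=\max_{k\in\mathcal K}r'_{n,k}$ if $\mathcal K\ne\emptyset$, and $r_n'=(\log n)^{-\beta}$ otherwise.

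### 3.1. Convergence rates – upper bounds

**Theorem 3.1.** *In model (1.1), the estimator (2.4) based on the respective parameter set satisfies*

$$\text{(a)}\ \ \sup_{\mathcal F\times\mathcal G}E\|\hat f_X-f_X\|_2^2=O(r_n),\qquad\text{(b)}\ \ \sup_{\mathcal F\times\mathcal G'}E\|\hat f_X-f_X\|_2^2=O(r_n').$$

Thus the rate of MSW extends to all weights without resonances. Moreover, $f_X$ is identifiable in $\mathcal F\times\mathcal G$ whenever $2\notin\mathcal K$, and it is always identifiable in $\mathcal F\times\mathcal G'$. In the model of MSW with $m=1$, part (b) attains their lower bound.

### 3.2. Convergence rates – lower bounds

Our main result is that no estimator avoids the losses at the resonances.

**Theorem 3.2.** *Assume that $T_1\ge3$, $C_0\le1/4$, and that $C_1$ is sufficiently large in terms of $\beta$ and $C_2$. For large $n$, every estimator $\hat f$ in model (1.1) satisfies the following bounds, with positive constants that depend on neither $n$ nor $\hat f$.*

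*(a) We have*
$$\sup_{\mathcal F\times\mathcal G}E\|\hat f-f_X\|_2^2\ge\mathrm{const.}\,r_n.$$

*(b) Let $k\in\mathcal K$, and assume $\alpha\ge2$ if $k$ is odd. Then*
$$\sup_{\mathcal F\times\mathcal G'}E\|\hat f-f_X\|_2^2\ge\mathrm{const.}\,r'_{n,k}.$$

Hence $r_n$ is the minimax rate over $\mathcal F\times\mathcal G$ for all weights. If $\mathcal K\neq\emptyset$, then $r_n'$ is the minimax rate over $\mathcal F\times\mathcal G'$, provided that $\alpha\ge2$ or all resonances are even. We do not determine the rate at odd resonances for $\alpha<2$, and we prove no lower bound over $\mathcal G'$ when $\mathcal K=\emptyset$.

For supersmooth targets, a resonance turns an algebraic rate into a logarithmic one.

**Theorem 3.3.** *If $\mathcal K=\emptyset$, the minimax risk over $\mathcal F^*\times\mathcal G'$ is $O(n^{-\gamma_0})$ for some $\gamma_0>0$. Suppose instead that $\mathcal K\ne\emptyset$, $\alpha\ge2$, the constants are as in Theorem 3.2, and $C_3$ is sufficiently small. Then this risk has the exact order*

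$$\sum_{k\in\mathcal K,\ k\text{ odd}}\frac1{(\log n)^{k-2}}+\sum_{k\in\mathcal K,\ k\text{ even}}\frac{(\log\log n)^2}{(\log n)^{k}}.$$

The exponents are explained by a two-sample version of the theorem of Marcinkiewicz. Let $\kappa_j(f)$ denote the $j$th cumulant of $f$.

**Theorem 3.4.** *Let $k\ge3$ and let $C_1$ be as in Theorem 3.2. As $N\to\infty$,*

$$\sup\big\{|\kappa_k(f_1)-\kappa_k(f_0)|:\ f_0,f_1\in\mathcal F,\ \kappa_j(f_1)=\kappa_j(f_0)\text{ for all }j\le N,\ j\ne k\big\}\asymp N^{1-k/2}.$$

Informally, data with errors in $\mathcal G$ reveal the nonresonant cumulants up to order $N\asymp\log n/\log\log n$. By Theorem 3.4, a factor $\exp(c(it)^k)$ with $|c|\asymp N^{1-k/2}$ can still be moved from $f_X^{ft}$ to the errors. This spoils the frequencies above $N^{1/2-1/k}$, whereas without a resonance one reaches $N^{1/2}$. For odd $k$ the factor has modulus one, so the lower bound in $\mathcal G'$ does not exclude it. For even $k$ that bound forces $c$ to be much smaller.

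## 4. Examples

Table 1 lists the rates in the model of MSW for $\sigma=1/2$, $\beta=2$ and $\alpha\ge2$, with constants as in Theorem 3.2. Their upper bound covers $m=1$ and $m=2$.

**Table 1.** Minimax rates; the entry with $O(\cdot)$ is an upper bound.

| $m$ | $\mathcal K$ | errors in $\mathcal G$ | errors in $\mathcal G'$ |
|---|---|---|---|
| $4$ | $\{2\}$ | no consistency | $(\log\log n/\log n)^{2}$ |
| $8$ | $\{3\}$ | $(\log\log n/\log n)^{2/3}$ | $(\log n)^{-2/3}$ |
| $16$ | $\{4\}$ | $\log\log n/\log n$ | $\log\log n/(\log n)^{2}$ |
| $32$ | $\{5\}$ | $(\log\log n/\log n)^{6/5}$ | $(\log n)^{-6/5}$ |
| not in $\{4,8,16,\dots\}$ | $\emptyset$ | $(\log\log n/\log n)^{2}$ | $O((\log n)^{-2})$ |

Changing $m=8$ to $m=7$ or $m=9$ thus triples the exponent for $\mathcal G$.

## 5. Proofs

Throughout, const. denotes a positive constant which may change from place to place and depends only on the classes, the weights and the fixed order $k$. We write $M(u,r)=\max_{|z|\le r}|u(z)|$.

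For $f\in\mathcal F$, the function $\varphi=f^{ft}$ is entire, and

$$M(\varphi,r)\le e^{\mathrm{const.}\,r^2}\quad(r\ge1),\qquad\int(1+t^2)^\beta|\varphi(t)|^2dt\le\mathrm{const.} \tag{5.1}$$

Hence there is $r_0\in(0,1/2]$ such that $|\varphi(z)-1|\le1/2$ for $|z|\le2r_0$, uniformly over $\mathcal F$. By Cauchy's estimate, the coefficients in (2.2) satisfy $|c_k|\le2(2r_0)^{-k}$.

On $\mathcal F\times\mathcal G$ we have $|\Psi(t)-1|\le\mathrm{const.}|t|$ for all $t$. The standard increment and truncation inequalities for characteristic functions give

$$|\Psi(t+u)-\Psi(t)|^2\le\mathrm{const.}|u|,\qquad \Pr(|Y_1|>y)\le\mathrm{const.}/y. \tag{5.2}$$

The same holds for the second sample.

### 5.1. Upper bounds

The first two lemmas are classical in nature. The second is a variant of Cartan's minimum modulus estimate; see Levin (1996).

**Lemma 5.1.** *Let $u$ be entire and let $I$ be a segment of length $\ell$ in the disc $|z|\le r$. For every integer $J\ge1$,*
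$$M(u,r)\le(11r/\ell)^J\max_I|u|+2^{-J}M(u,5r).$$

*Proof.* Interpolate $u$ at $J+1$ points of $I$ with spacing $\ell/J$. On $|z|\le r$, the moduli of the Lagrange polynomials sum to at most
$$\sum_{j=0}^J\frac{(2rJ/\ell)^J}{j!(J-j)!}\le(4er/\ell)^J.$$
Hermite's remainder formula on the circle of radius $5r$ bounds the interpolation error by $\frac54\,2^{-J-1}M(u,5r)$. ∎

**Lemma 5.2.** *For $f_0,f_1\in\mathcal F$ and $R\ge1$, there is an angle $\omega$ such that $|\varphi_d(ye^{i\omega})|\ge e^{-\mathrm{const.}R^2}$ for $0\le y\le R$ and $d=0,1$.*

*Proof.* Put $M=M(\varphi_0\varphi_1,4R)$. Let $z_1,\dots,z_J$ be the zeros of $\varphi_0\varphi_1$ in $|z|\le2R$, with multiplicities. Jensen's formula gives $2^J\le M$. Write
$$\varphi_0\varphi_1=u\prod_j(1-z/z_j).$$
The product has modulus at least one on $|z|=4R$, so $|u|\le M$ inside this circle. Thus $\log(M/|u|)$ is nonnegative and harmonic on $|z|<2R$, with value $\log M$ at zero. Harnack's inequality gives $|u|\ge M^{-2}$ on $|z|\le R$.

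On the ray of angle $\omega$ we have $|1-z/z_j|\ge|\sin(\omega-\arg z_j)|$. As $\log|\sin|$ has mean $-\log2$, some $\omega$ makes the product of these sines at least $2^{-J}$. On the corresponding segment $|\varphi_0\varphi_1|\ge M^{-3}$, and (5.1) completes the proof. ∎

**Lemma 5.3.** *There is a constant $W_0$ with the following property. Let $f_0,f_1\in\mathcal F$, $r\ge1$, and let $V(z)=\sum_{k\ge1}v_kz^k$ be a polynomial with $M(\varphi_1-e^V\varphi_0,r)\le1$. Then $|v_k|\le W_0r^{2-k}$ for all $k$.*

*Proof.* By (5.1) there is a constant $A$ with $\log(1+|\varphi_d|)\le Ar^2$ on $|z|=r$. On this circle,
$$\operatorname{Re}V\le Ar^2-\log|\varphi_0|.$$
The right side is nonnegative, and its mean is at most $Ar^2$ by Jensen's formula. Since $\operatorname{Re}V$ has mean zero, the mean of $|\operatorname{Re}V|$ is at most $2Ar^2$. The $k$th Fourier coefficient of $\operatorname{Re}V$ is $v_kr^k/2$, so $W_0=4A$ will do. ∎

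The next lemma is the main step of the upper bounds. Recall $G$, $P$ and $F$ from Section 2.

**Lemma 5.4.** *For every $L\ge1$ there is $L'$ such that, for all $R\ge2$ and $f_0,f_1\in\mathcal F$, the bound $M(G,R)\le e^{-L'R^2}$ implies*
$$M(F,R)\le e^{-LR^2}\qquad\text{and}\qquad|c_k|\le\mathrm{const.}\,R^{2-k}\quad(k\in\mathcal K).$$

*Proof.* After cancelling and collecting equal weights, we can write
$$\Lambda u(z):=\sum_lu(a_lz)-\sum_lu(b_lz)=\sum_{l\ge0}\nu_lu(\sigma_lz),$$
where $1\ge\sigma_0>\sigma_1>\dots>0$ and the finitely many $\nu_l$ are nonzero integers. Then $\lambda_k/\sigma_0^k\to\nu_0$. So $\mathcal K$ is finite, and $|\lambda_k|\ge\mathrm{const.}\,\sigma_0^k$ uniformly over all $k\ge2$ outside $\mathcal K$.

*Step 1: near the origin.* Let $\Omega$ be the union of the disc $|z|\le2r_0$ and the segment from Lemma 5.2. This set is star-shaped, so $h$ extends to a continuous logarithm of $\varphi_1/\varphi_0$ on $\Omega$. There
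$$e^{\Lambda h}-1=\frac{G}{(\varphi_0)_a(\varphi_1)_b}.$$
For large $L'$, the right side has modulus at most $\delta:=e^{-L'R^2/2}\le1/2$. Since $\Lambda h$ is continuous and vanishes at zero, $|\Lambda h|\le2\delta$ on $\Omega$.

Cauchy's estimate yields $|\lambda_kc_k|\le2\delta(2r_0)^{-k}$. Summing over $k\notin\mathcal K$, we find that $h^\circ=h-P$ satisfies $|h^\circ|\le\mathrm{const.}\,\delta$ on $|z|\le\sigma_0r_0$.

*Step 2: along the segment.* Let $H(y)=\max_{0\le x\le y}|h^\circ(xe^{i\omega})|$. Put $\varrho=\sigma_1/\sigma_0$, or $\varrho=1/2$ if $\Lambda$ has only one term. We have $\Lambda h^\circ=\Lambda h$, because $\Lambda P=0$. Solving for the term with $l=0$ gives
$$H(y)\le2\delta+(m+\tilde m)H(\varrho y),\qquad y\le\sigma_0R.$$
After $O(\log R)$ iterations we reach the disc of Step 1. Hence $H(\sigma_0R)\le R^{\mathrm{const.}}\delta$. As $F=\varphi_1(1-e^{-h^\circ})$ on $\Omega$, we obtain, for large $L'$,
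$$|F(ye^{i\omega})|\le e^{-L'R^2/4},\qquad0\le y\le\sigma_0R. \tag{5.3}$$

*Step 3: the full disc.* Put $W(r)=\max_{k\in\mathcal K}|c_k|r^{k-2}$, with $W=0$ if $\mathcal K=\emptyset$. Enlarge $W_0$ so that $W(1)\le W_0$ for all $f_0,f_1\in\mathcal F$. Let $r$ be the largest number in $[1,R]$ with $W(r)\le2W_0$.

Then $M(P,5r)\le\mathrm{const.}\,r^2$, and so $M(F,5r)\le e^{\mathrm{const.}R^2}$. Apply Lemma 5.1 and (5.3) with $\ell=\sigma_0r$. Take $J$ to be a sufficiently large multiple of $\lceil R^2\rceil$, depending on $L$, and then take $L'$ large. This gives $M(F,r)\le e^{-LR^2}$. Lemma 5.3 now shows that $W(r)\le W_0$. By continuity of $W$ and maximality of $r$, we must have $r=R$. ∎

*Proof of Theorem 3.1.* We first fix $L$. Let $\bar k=\max(\mathcal K\cup\{2\})$ and $R\ge2$. Divide $[0,R]$ into $2\bar k+1$ equal intervals, and keep the first, the third, and so on. Apply Lemma 5.1 with $J\asymp R^2$ to $\varphi_0\varphi_1$, which equals one at zero. It shows that the retained intervals contain points $t_0,\dots,t_{\bar k}$, one in each, with
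$$|\varphi_d(t_l)|\ge e^{-L_0R^2},\qquad d=0,1. \tag{5.4}$$
Here $L_0$ depends only on $\mathcal F$ and $\bar k$. Put $L=L_0+1$, and take $L'$ from Lemma 5.4.

Now let the index $0$ refer to the true pair and the index $1$ to the estimated pair. We have $ED_n^2(f_X,f_\varepsilon)\le4\log n/n$. So $D_n(f_X,f_\varepsilon)\le n^{-1/4}$ outside an event of probability $O(n^{-1/2}\log n)$. That event is negligible, as $\mathcal F$ is bounded in $L_2$.

Outside it, the pairs $(\Psi_d,\tilde\Psi_d)$ are within $L_2$-distance $3n^{-1/4}$ of each other. By (5.2), a difference of size $y$ at one point forces a squared $L_2$-distance of at least $\mathrm{const.}\,y^4$. Therefore
$$|\Psi_1(t)-\Psi_0(t)|+|\tilde\Psi_1(t)-\tilde\Psi_0(t)|\le\mathrm{const.}\,n^{-1/8},\qquad|t|\le\log n. \tag{5.5}$$

Put $R^2=\gamma\log n/\log\log n$ in case (a) and $R^2=\gamma\log n$ in case (b), where $\gamma>0$ is a small constant. By (2.1) and (5.5), $|G|\le n^{-1/9}$ on an interval $I$ for large $n$. In case (a), $I$ is a fixed interval around zero on which $|\psi_d|\ge1/2$. In case (b), $I=[-R,R]$.

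Apply Lemma 5.1 to $G$, with $J$ a large multiple of $\lceil R^2\rceil$ depending on $L'$. In both cases $(11R/\ell)^J\le n^{\mathrm{const.}\gamma}$. So $M(G,R)\le e^{-L'R^2}$ if $\gamma$ is small and $n$ is large. Lemma 5.4 gives
$$M(F,R)\le e^{-LR^2},\qquad|c_k|\le\mathrm{const.}\,R^{2-k}\quad(k\in\mathcal K). \tag{5.6}$$

In case (b) the even coefficients are smaller. Take $\gamma<1/(10L_0)$. Then (5.4) and the definition of $\mathcal G'$ give $|\Psi_d(t_l)|\ge n^{-1/9}$, so $|\Psi_1(t_l)/\Psi_0(t_l)|\in[1/2,2]$ by (5.5). Using the definition of $\mathcal G'$ again,
$$\big|\log|\varphi_1(t_l)/\varphi_0(t_l)|\big|\le\mathrm{const.}\log R.$$
By (5.4) and (5.6), $|e^P\varphi_0/\varphi_1-1|\le e^{-R^2}$ at each $t_l$. Hence $|\operatorname{Re}P(t_l)|\le\mathrm{const.}\log R$. On the real line, $\operatorname{Re}P$ is the even part of $P$. Lagrange interpolation at the uniformly separated points $t_l/R$ yields
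$$|c_k|\le\mathrm{const.}\,R^{-k}\log R\qquad(k\in\mathcal K\text{ even}). \tag{5.7}$$

Finally we use $|e^w-1|\le\min\{2,|w|\}\max\{1,|e^w|\}$. For real $t$ it gives
$$|\varphi_1-\varphi_0|\le3|F|+(|\varphi_0|+|\varphi_1|)\min\{2,|P|\}. \tag{5.8}$$
Moreover, $\min\{2,|P(t)|\}\le2\sum_{k\in\mathcal K}|c_k|^{\beta_k/k}|t|^{\beta_k}$. Integrate the square of (5.8) over $[-R,R]$, and use (5.1) both there and on $|t|>R$. By Plancherel's identity,
$$\|f_1-f_0\|_2^2\le\mathrm{const.}\Big(Re^{-2LR^2}+R^{-2\beta}+\sum_{k\in\mathcal K}|c_k|^{2\beta_k/k}\Big). \tag{5.9}$$
Inserting (5.6), and (5.7) in case (b), proves the theorem. ∎

### 5.2. The competing target densities

For $k\ge3$ and $c\neq0$, no distribution has the cumulant generating function $z^2/2+cz^k$. The next lemma shows that its first $N$ cumulants can nevertheless be realized when $|c|$ is at most a small multiple of $N^{1-k/2}$.

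**Lemma 5.5.** *There are absolute constants $B,B'$ with the following property. Let $N\ge2$, and let $Q$ be a real polynomial with $Q(0)=Q'(0)=0$ and $|Q''(z)-1|\le1/100$ for $|z|\le3B\sqrt N$. Then there is a bounded random variable $U$ with $Ee^{zU}=e^{Q(z)}+O(z^{N+1})$ as $z\to0$, and*
$$EU=0,\qquad EU^2\le2,\qquad\Pr(|U|>y)\le6e^{-y^2/B'}\quad(y>0). \tag{5.10}$$

*Proof.* Put $\ell=B\sqrt N$, with $B$ large. On $|z|\le3\ell$ we have $|Q(z)-z^2/2|\le|z|^2/200\le\ell^2/20$. Define the real function
$$q(x)=\frac1{2\pi i}\int_{-2i\ell}^{2i\ell}e^{Q(\zeta)-\zeta x}d\zeta,\qquad|x|\le\ell.$$

*Step 1: $q$ is positive.* There is a real saddle point $y$ with $Q'(y)=x$, $xy\ge0$ and $|y|\le1.02|x|$. Move the path to the vertical segment through $y$. The two horizontal pieces contribute at most $\ell e^{-1.9\ell^2}$ in modulus. The vertical piece contributes
$$\frac{e^{Q(y)-yx}}{2\pi}\int_{-2\ell}^{2\ell}e^{-t^2/2+\rho(t)}dt,\qquad\text{where }|\rho(t)|\le t^2/200.$$
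The last integral is real. It differs from $\int_{-2\ell}^{2\ell}e^{-t^2/2}dt$ by at most $\sqrt{2\pi}(0.99^{-1/2}-1)$, so it exceeds $2$. Also $Q(y)-yx\ge0.495y^2-yx\ge-x^2$. For large $B$ we conclude that
$$q(x)\ge e^{-x^2}/4,\qquad|x|\le\ell. \tag{5.11}$$

*Step 2: $q$ has nearly the right moments.* For $|z|\le\ell/10$,
$$\int_{-\ell}^\ell e^{zx}q(x)dx=\frac1{2\pi i}\int_{-2i\ell}^{2i\ell}e^{Q(\zeta)}\,\frac{e^{(\zeta-z)\ell}-e^{-(\zeta-z)\ell}}{\zeta-z}\,d\zeta.$$
Let $\Gamma_\pm$ be the polygonal path with vertices $-2i\ell$, $\pm\ell-2i\ell$, $\pm\ell+2i\ell$, $2i\ell$. The integrand is entire, so we may integrate along $\Gamma_+$. Moving the first summand to $\Gamma_-$ produces the residue $e^{Q(z)}$.

On $\Gamma_\pm$ we have $|\zeta-z|\ge0.9\ell$ and
$$\operatorname{Re}\big(Q(\zeta)\mp(\zeta-z)\ell\big)\le\Big(-\frac12+\frac1{20}+\frac1{10}\Big)\ell^2.$$
Each path has length $6\ell$, so the remaining integrals contribute at most $3e^{-\ell^2/3}$. Put $\mu_j=(e^Q)^{(j)}(0)$. For $B\ge10$, Cauchy's estimate gives
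$$\Big|\mu_j-\int_{-\ell}^\ell x^jq(x)dx\Big|\le3e^{-\ell^2/3}j!(10/\ell)^j\le3e^{-\ell^2/3}N^{j/2},\qquad 0\le j\le N. \tag{5.12}$$

*Step 3: exact moments.* Let $p(x)=\sum_{j=0}^Nu_j(x/\sqrt N)^j$ be nonnegative on $[-\ell,\ell]$. Expansion in Legendre polynomials shows that
$$\int_{-1}^1\Big|\sum_j u_jy^j\Big|dy\ge B_0^{-N}\sum_j|u_j|$$
for an absolute constant $B_0$. Together with (5.11) and (5.12), this gives
$$\sum_ju_jN^{-j/2}\mu_j\ge\Big(\tfrac14(eB_0)^{-N}-3e^{-B^2N/3}\Big)\sum_j|u_j|\ge0$$
for large $B$. Since $\mu_0=1$, no hyperplane strictly separates $(\mu_1,\dots,\mu_N)$ from the compact convex hull of $\{(x,\dots,x^N):|x|\le\ell\}$. The vector therefore lies in that hull. It is thus the moment vector of a random variable $U$ with $|U|\le\ell$.

*Step 4: tails.* We have $EU=0$ and $EU^2=Q''(0)\le2$. On $|z|=\sqrt N$, $|Ee^{zU}-e^{Q(z)}|\le2e^{BN}$. By the Schwarz lemma, this difference is at most $2$ for $|z|\le e^{-B}\sqrt N$. For real $x$ in that range, $Ee^{xU}\le3e^{x^2}$. For all other real $x$, $Ee^{xU}\le e^{\ell|x|}\le\exp(Be^Bx^2)$. Chernoff's bound gives (5.10) with $B'=4Be^B$. ∎

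A perturbation of a normal density alone would yield a separation of order $|c|$. To obtain the correct order for $\beta<k$, we add an oscillation at the frequency $|c|^{-1/k}$.

**Lemma 5.6.** *Let $k\ge2$, and let $C_1$ be sufficiently large in terms of $\beta$ and $C_2$. There are $\eta,\gamma\in(0,1)$ such that the following holds for all large $N$. Put $R=\gamma\sqrt N$, and let the real number $c$ satisfy*
$$|c|\le\eta N^{1-k/2},\qquad2\le\tau:=|c|^{-1/k}\le R/2.$$
*Then there are $f_0,f_1\in\mathcal F$ such that*

*(i) $F_c(z):=\varphi_1(z)-e^{c(iz)^k}\varphi_0(z)$ is $O(z^{N+1})$ at zero, and $|F_c(t)|\le(|t|/(eR))^N$ for $|t|\le R$;*

*(ii) $|\varphi_d(t)|\le\mathrm{const.}\,e^{-\mathrm{const.}\,t^2}$ for real $t$ with $|t|\ge R$ and $d=0,1$;*

*(iii) $\|f_1-f_0\|_2\ge\mathrm{const.}\,\tau^{-\beta_k}$.*

*For small $C_3$, the same holds with $\mathcal F^*$ in place of $\mathcal F$ and $k$ in place of $\beta_k$.*

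*Proof. The smooth part.* Let $U$ satisfy (5.10), and let $Z$ be an independent standard normal variable with density $\phi$. The density of $s(U+Z)$ is $g(x)=s^{-1}E\phi(x/s-U)$. We can fix $s>0$, depending only on $C_2$, so small that $s^{-2}\ge C_2$ and
$$g(x)\ge\mathrm{const.}\,e^{-x^2/s^2},\qquad|g^{(j)}(x)|\le\mathrm{const.}\,e^{-C_2x^2}\quad(j\le\beta). \tag{5.13}$$
The first bound follows from $\Pr(|U|\le2)\ge1/2$. The second follows by separating the event $|U|>|x|/(2s)$. Both constants depend only on $\beta$ and $C_2$.

Let $g_0$ correspond to a standard normal $U$. Let $g_1$ correspond to the variable of Lemma 5.5 for $Q(z)=z^2/2+c(z/s)^k$, which is admissible if $\eta$ is small. Then $|g_d^{ft}(t)|\le e^{-s^2t^2/2}$ and
$$g_1^{ft}(z)=e^{c(iz)^k}g_0^{ft}(z)+O(z^{N+1}).$$

*The oscillating part.* Put
$$w_0(x)=e^{-2x^2/s^2}\cos(\tau x),\qquad w_1=\sum_{l=0}^N\frac{(-1)^{kl}c^l}{l!}\,w_0^{(kl)}.$$
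Their Fourier transforms are
$$w_0^{ft}(t)=s\sqrt{\pi/8}\,\big(e^{-s^2(t-\tau)^2/8}+e^{-s^2(t+\tau)^2/8}\big),\qquad w_1^{ft}(t)=w_0^{ft}(t)\sum_{l=0}^N\frac{(c(it)^k)^l}{l!}.$$

For real $x$ and complex $\zeta$ with $|\zeta|=r$, we have $|w_0(x+\zeta)|\le\exp(-x^2/s^2+6r^2/s^2+\tau r)$. Cauchy's estimate with $r=j/(\tau+\sqrt j)$ gives
$$|w_0^{(j)}(x)|\le\big(\mathrm{const.}(\tau+\sqrt j)\big)^je^{-x^2/s^2}\qquad\text{for all }j\ge0.$$
For $1\le l\le N$ we have $|c|l^{k/2}\le\eta l$, and hence $|c|(\tau+\sqrt l)^k\le2^k(1+\eta l)$. For $j\le\beta$ we also have $(\tau+\sqrt l)^j\le2^{\beta l}\tau^j$. Since $l!\ge(l/e)^l$, the $j$th derivative of the $l$th summand of $w_1$ is bounded by
$$\big(\mathrm{const.}(l^{-1}+\eta)\big)^l\,\tau^je^{-x^2/s^2},$$
with a constant free of $\eta$. For small $\eta$ these bounds are summable, so
$$|w_d^{(j)}(x)|\le\mathrm{const.}\,\tau^je^{-x^2/s^2},\qquad j\le\beta,\ d=0,1. \tag{5.14}$$

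*The densities.* For a small constant $\xi>0$, define
$$f_d=\frac{g_d+\xi\tau^{-\beta}w_d}{1+\xi\tau^{-\beta}w_0^{ft}(0)}.$$
Both $w_d$ have integral $w_0^{ft}(0)>0$ and first moment zero. So (5.13) and (5.14) show that $f_d\in\mathcal F$.

By construction, $F_c(z)=O(z^{N+1})$. By (5.1) and $|c|N^{k/2}\le N$, we have $M(F_c,\sqrt N)\le e^{AN}$ for a constant $A$. The Schwarz lemma gives (i) with $\gamma=e^{-A-1}$.

For $|t|\ge R\ge2\tau$ we have $w_0^{ft}(t)\le\mathrm{const.}\,e^{-s^2t^2/32}$. Furthermore, for $1\le l\le N$,
$$\frac{|c|^l}{l!}\,|t|^{kl}e^{-s^2t^2/64}\le\frac{|c|^l(\mathrm{const.}\,l)^{kl/2}}{l!}\le(\mathrm{const.}\,\eta)^l.$$
For small $\eta$ this proves (ii).

For (iii), write $\varphi_1-\varphi_0=(e^{c(it)^k}-1)\varphi_0+F_c$. On $[0,\tau]$ we have $|e^{c(it)^k}-1|\ge(t/\tau)^k/4$ and $|F_c|\le e^{-N}$. The function $\varphi_0$ is at least const. on $[0,1]$ and at least $\mathrm{const.}\,\tau^{-\beta}$ on $[\tau-1,\tau]$. As $\tau\le\sqrt N$, these two intervals contribute $L_2$-norms of at least $\mathrm{const.}\,\tau^{-k}$ and $\mathrm{const.}\,\tau^{-\beta}$, respectively.

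For the last assertion, take $\xi=0$ and $C_3\le s^2/2$, and use only the interval $[0,1]$. ∎

### 5.3. Lower bounds

*Proof of Theorem 3.2.* In each case we construct two admissible parameter pairs with
$$\|\Psi_1-\Psi_0\|_2+\|\tilde\Psi_1-\tilde\Psi_0\|_2=O(n^{-3}). \tag{5.15}$$
The corresponding densities of a single observation are then within $L_1$-distance $O(n^{-2})$. To see this, use the Cauchy–Schwarz inequality on $[-n^2,n^2]$ and (5.2) outside. The two laws of the whole data set are therefore within total variation distance $O(1/n)$. Le Cam's two-point inequality bounds the maximal risk from below by $(1/4-o(1))\|f_1-f_0\|_2^2$.

In Cases 1–3 below, $k\in\mathcal K$ and the targets come from Lemma 5.6. Put $S_k=\sum_la_l^k=\sum_lb_l^k$. We will choose $\psi_1=\psi_0e^{-\theta}$, where $\theta(-t)=\overline{\theta(t)}$ and
$$\theta(t)=c(it)^k/S_k\qquad\text{for }|t|\le R.$$
Because $k$ is a resonance, this one change of the error compensates the change of the target in both samples:
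$$\Psi_1-\Psi_0=(\psi_1)_aF_c,\qquad\tilde\Psi_1-\tilde\Psi_0=(\psi_1)_bF_c\qquad\text{on }[-R,R]. \tag{5.16}$$

The main task is to show that $\psi_1$ belongs to a probability density. The function $\psi_0$ will be one of
$$(1-|t|)_+^2,\qquad(1+|t|)^{-2},\qquad(1+|t|)^{-1/2}.$$
These functions are even and continuous, equal one at zero, and decrease convexly to zero on $[0,\infty)$. By Pólya's criterion (Lukacs (1970), Theorem 4.3.1), each is the Fourier transform of a density $p_0$. For $x\ne0$,
$$p_0(x)=\frac1\pi\int_0^\infty\psi_0(t)\cos(tx)dt=\frac1{\pi x^2}\int_0^\infty\psi_0''(t)(1-\cos tx)dt\ge\frac{\mathrm{const.}}{1+x^2}. \tag{5.17}$$
The last step uses $\psi_0''\ge\mathrm{const.}$ on $(0,1)$.

Put $u=\psi_1-\psi_0$. In all three cases $u$ and $u'$ vanish at zero and at infinity. Integrating by parts twice, with improper integrals where necessary, we get for $x\neq0$
$$v(x):=\frac1\pi\operatorname{Re}\int_0^\infty e^{-itx}u(t)dt=-\frac1{\pi x^2}\operatorname{Re}\int_0^\infty e^{-itx}u''(t)dt, \tag{5.18}$$
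where
$$u''=\psi_0''(e^{-\theta}-1)-(2\psi_0'\theta'+\psi_0\theta'')e^{-\theta}+\psi_0(\theta')^2e^{-\theta}. \tag{5.19}$$
The candidate density is $p_1=p_0+v$. For large $n$ we will always have $|\psi_d(t)-1|\le3|t|$ on $[-1,1]$. For a characteristic function this bound is trivial when $|t|>1$. So both error densities lie in $\mathcal G$ once $p_1$ is known to be a density with transform $\psi_1$.

*Case 1: the class $\mathcal G$, with $k=\min\mathcal K\ge3$.* Take
$$N=\lceil7\log n/\log\log n\rceil,\qquad c=\eta N^{1-k/2},\qquad\psi_0(t)=(1-|t|)_+^2,$$
and $\theta(t)=c(it)^k/S_k$ for all $t$. Then $\tau\asymp N^{1/2-1/k}$, so Lemma 5.6 applies. The functions $u$ and $u''$ are $O(c)$ and vanish for $t>1$. Hence $|v(x)|\le\mathrm{const.}\,c/(1+x^2)$. Since $c\to0$, (5.17) shows that $p_1$ is a density with transform $\psi_1$.

All $\Psi_d$ and $\tilde\Psi_d$ vanish outside a fixed interval. By (5.16) and Lemma 5.6(i), the left side of (5.15) is at most $(\mathrm{const.}/N)^{N/2}=n^{-7/2+o(1)}$. Lemma 5.6(iii) gives the lower bound $\mathrm{const.}\,\tau^{-2\beta_k}\asymp r_n$.

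*Case 2: the class $\mathcal G'$, with $k$ odd and $\alpha\ge2$.* Take $\psi_0(t)=(1+|t|)^{-2}$ and $N=\lceil A\log n\rceil$, where $A$ is a large constant. Let $\theta=i\vartheta$, where $\vartheta$ is real and odd, $\vartheta(0)=\vartheta'(0)=0$, and
$$\vartheta''(t)=\delta\min\{1,t/R\}^{k-2},\qquad t\ge0.$$
Here $\delta>0$ is a small constant. On $[-R,R]$ the function $\theta$ has the required form, with a real $c$ satisfying
$$|c|=\frac{\delta S_k}{k(k-1)}\,R^{2-k}.$$
For small $\delta$ Lemma 5.6 applies, and $\tau\asymp N^{1/2-1/k}$.

For $t\ge0$ we have $0\le\vartheta'\le t\vartheta''\le\delta t$ and $0\le\vartheta\le\delta t^2$. Hence
$$\|u\|_1\le2\int_0^\infty t^{-2}\min\{2,\delta t^2\}dt\le\mathrm{const.}\sqrt\delta.$$
The first two terms of (5.19) have $L_1$-norm $O(\delta)$.

The third term is $-\rho e^{-i\vartheta}$, where $\rho(t)=(\vartheta'(t)/(1+t))^2$. From $\vartheta'\le t\vartheta''$ we see that $\rho$ is nondecreasing and $\rho\le(\vartheta'')^2$. We use van der Corput's lemma (Stein (1993), Chapter VIII, §1.2) in the following form. If a real phase $\Phi$ satisfies $\Phi''\ge\lambda>0$ on a bounded interval $I$, and $\rho\ge0$ is monotone, then
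$$\Big|\int_I\rho e^{-i\Phi}\Big|\le\mathrm{const.}\,\lambda^{-1/2}\max_I\rho.$$
Take $\Phi(t)=tx+\vartheta(t)$. Every interval $[R,T]$ contributes at most $\mathrm{const.}\,\delta^{3/2}$. For $j\ge0$, the interval $[2^{-j-1}R,2^{-j}R]$ contributes at most $\mathrm{const.}(\delta2^{-j(k-2)})^{3/2}$. These bounds are summable and uniform in $x$ and $R$.

Thus (5.18) gives $|v(x)|\le\mathrm{const.}\sqrt\delta/(1+x^2)$. For small $\delta$, it follows from (5.17) that $p_1$ is a density with transform $\psi_1$. Moreover $|\psi_1|=\psi_0\ge\frac14(1+|t|^\alpha)^{-1}$, so $p_0,p_1\in\mathcal G'$.

By (5.16) and Lemma 5.6(i), (ii), the left side of (5.15) is $O(e^{-\mathrm{const.}N})$. So (5.15) holds for large $A$. The resulting lower bound is $\mathrm{const.}\,\tau^{-2\beta_k}\asymp r'_{n,k}$.

*Case 3: the class $\mathcal G'$, with $k$ even.* Take $\psi_0(t)=(1+|t|)^{-1/2}$ and again $N=\lceil A\log n\rceil$. Fix a nondecreasing $C^2$-function $\chi$ on $[0,\infty)$ with $\chi(y)=y^k$ on $[0,1]$ and $\chi=2$ on $[2,\infty)$. Put
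$$\theta(t)=\delta(\log R)\,\chi(|t|/R),\qquad\delta=(\alpha-1/2)/4.$$
This corresponds to a real $c$ with $|c|=\delta S_kR^{-k}\log R$. So $\tau\asymp R(\log R)^{-1/k}$, and Lemma 5.6 applies for large $n$.

For $|t|\le\sqrt R$ we have $e^{-\theta}\ge1/2$ when $n$ is large. For all other $t$ we have $e^{-\theta}\ge R^{-2\delta}\ge|t|^{-4\delta}$. Therefore $\psi_0\ge\psi_1\ge\frac14(1+|t|^\alpha)^{-1}$.

To prove $p_1\ge0$ near zero we use a classical argument for positive cosine sums; compare Zygmund (1959), Chapter V. For $x>0$,
$$I_x(T):=\int_0^T\psi_0(t)\cos(tx)dt=x^{-1/2}\int_0^{Tx}(x+y)^{-1/2}\cos y\,dy.$$
The amplitude decreases, so the smallest local minimum over $T>0$ is attained at $Tx=3\pi/2$. Now
$$\int_0^{3\pi/2}y^{-1/2}\cos y\,dy\ge\int_0^1y^{-1/2}(1-y^2/2)dy-2\sqrt{2/\pi}>0.$$
Hence there is an absolute constant $x_0>0$ such that $I_x(T)\ge0$ for all $T\ge0$ and $0<x\le x_0$. Since $e^{-\theta}$ is positive and nonincreasing on $[0,\infty)$, the second mean value theorem gives $p_1(x)\ge0$ for $0<|x|\le x_0$.

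Next, $\int_0^\infty|u''|\to0$. For the first term of (5.19) this is dominated convergence. The other terms contribute $O((\log R)^2/R)$. By (5.17) and (5.18), $p_1\ge0$ on $|x|\ge x_0$ for large $n$.

The function $p_1-R^{-2\delta}p_0$ is the inverse Fourier transform of the continuous, compactly supported function $\psi_1-R^{-2\delta}\psi_0$. It is bounded and $O(x^{-2})$, hence integrable. Fourier inversion shows that $p_1$ is a density with transform $\psi_1$, and so $p_0,p_1\in\mathcal G'$.

Relation (5.15) follows as in Case 2. The lower bound is $\mathrm{const.}\,\tau^{-2\beta_k}\asymp r'_{n,k}$. This completes part (b).

*Case 4: the class $\mathcal G$, with $2\in\mathcal K$.* Take $s$ as in (5.13) and a small fixed $y>0$. The pairs
$$X\sim N(0,2s^2),\ \varepsilon\sim N(0,y)\qquad\text{and}\qquad X\sim N(0,2s^2-S_2y),\ \varepsilon\sim N(0,2y)$$
are admissible and generate the same data distribution. The risk is thus bounded away from zero, in agreement with $r_n=1$.

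*Case 5: the class $\mathcal G$, with $\mathcal K=\emptyset$.* Here we modify the targets used by MSW. Take $N$ as in Case 1 and $\psi_0=\psi_1=(1-|t|)_+^2$. Let $U$ be the sum of $N$ independent symmetric signs, divided by $\sqrt N$. This variable satisfies (5.10). Let $f_0$ be the density of $s(U+Z)$, and put
$$f_1(x)=f_0(x)\big(1+K^{-\beta}\cos(Kx)\big),\qquad K=\pi\sqrt N/(2s).$$
As $\varphi_0(t)=e^{-s^2t^2/2}\cos^N(st/\sqrt N)$, we have $|\varphi_1(t)-\varphi_0(t)|\le(s|t|/\sqrt N)^N$. So $f_1$ has integral one and mean zero, and (5.15) holds as in Case 1. By (5.13), both targets lie in $\mathcal F$, and $\|f_1-f_0\|_2^2\ge\mathrm{const.}\,K^{-2\beta}\asymp r_n$. ∎

*Proof of Theorem 3.3.* For the upper bounds, repeat the proof of Theorem 3.1(b) with $\Theta=\mathcal F^*\times\mathcal G'$. Now $|\varphi_d(t)|\le e^{-C_3t^2}$ and $R^2=\gamma\log n$. In place of (5.9), inequality (5.8) gives
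$$\|f_1-f_0\|_2^2\le\mathrm{const.}\Big(n^{-\gamma_0}+\sum_{k\in\mathcal K}c_k^2\Big)$$
for some $\gamma_0\in(0,1/2)$. It remains to insert (5.6) and (5.7).

For the lower bound, repeat Cases 2 and 3 with the targets from the last assertion of Lemma 5.6. Their squared distance is at least $\mathrm{const.}\,c^2$, which has the stated order for each $k\in\mathcal K$. ∎

*Proof of Theorem 3.4.* The lower bound follows from Lemma 5.6(i) with $c=\eta N^{1-k/2}$, since then $h(z)=c(iz)^k+O(z^{N+1})$.

For the upper bound, let $N\ge k$, let $f_0,f_1$ be as in the theorem, and assume $c:=c_k\ne0$. Then $F_c(z)=O(z^{N+1})$. Enlarge $W_0$ so that $W_0\ge2(2r_0)^{-k}\ge|c|$, and define $r>1$ by $|c|r^{k-2}=2W_0$. By (5.1), $M(F_c,2r)\le e^{\mathrm{const.}\,r^2}$. The Schwarz lemma gives
$$M(F_c,r)\le2^{-N}e^{\mathrm{const.}\,r^2}.$$
By Lemma 5.3 and the choice of $r$, the left side exceeds one. Hence $r^2\ge\mathrm{const.}\,N$, that is, $|c|\le\mathrm{const.}\,N^{1-k/2}$. ∎
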